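# THE SMALLEST AREA-MINIMIZING SURFACE THROUGH MANY POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Take $n$ independent uniform points in a bounded open subset of four-dimensional space, with volume $v$ and a boundary of measure zero. Among the oriented area-minimizing surfaces that pass through the points and have no boundary inside the set, the smallest has area asymptotic to $2\sqrt{nv}$, with probability one. For such surfaces of dimension two or codimension two in $k$-space, $k\ge4$, the analogue of the Beardwood–Halton–Hammersley law holds with a finite constant if and only if $k$ is even. In codimension two the constant is then $k/2$, and no arrangement of the points needs asymptotically more area than a random one. In three-space the least area is of order $n$.

Beardwood, Halton and Hammersley [2] showed that the shortest closed path through $n$ random points of a $k$-dimensional region of volume $v$ has length asymptotic to a constant times $n^{1-1/k}v^{1/k}$, whatever the shape of the region. They noted that the same is true of Steiner's network. They also suggested a generalization to Plateau's problem, in which the points become random curves and the path becomes a surface spanning them.

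Another way to raise the dimension is to keep the points and ask for the smallest surface through them. As it stands this question is empty, since a thin tube along the path has as little area as we please. But such a tube would have to be held in place by the points, and a point cannot hold a soap film. We therefore require the surface to solve Plateau's problem on its own account. *How large must an area-minimizing surface be, if it has no boundary in the region and passes through all $n$ points?* We have not found this question in the literature. In four dimensions it has an exact answer, whereas the constants for the path remain unknown.

Let $2\le m<k$. A *film* in an open set $U\subset\mathbb R^k$ is an $m$-dimensional rectifiable current $T$ with integer multiplicities and no boundary in $U$, whose area cannot be reduced by adding an integral cycle with compact support in $U$. Films are thus oriented, and may have any topology. We write $\|T\|(U)$ for the area in $U$, counted with multiplicity, and put
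$$a(X,U)=\inf\{\|T\|(U):\ T\text{ is a film in }U,\ X\cap U\subset\operatorname{spt}T\}.$$
A *region* is a non-empty bounded open set $E$ whose boundary has measure zero, and $v(E)$ is its volume. Unless otherwise stated, $P_1,P_2,\ldots$ are independent and uniform in $E$, and $\mathbf P^n=\{P_1,\ldots,P_n\}$.

Our first result is that, for $m=2$ and $k=4$,
$$\lim_{n\to\infty}n^{-1/2}a(\mathbf P^n,E)=2\sqrt{v(E)}\tag{1}$$
with probability one, in every region $E$.

More generally, *suppose from now on that $m=2$ or $m=k-2$*, and write $q=1-m/k$. There is a constant $b_{m,k}\in(0,\infty]$ such that, in every region,
$$\lim_{n\to\infty}n^{-q}a(\mathbf P^n,E)=b_{m,k}\,v(E)^{1-q}\tag{2}$$
with probability one. The exponent is what one expects if each point accounts for a piece of film of diameter $n^{-1/k}$. Whether this expectation is met depends on parity:
$$b_{m,k}<\infty\quad\text{if and only if }k\text{ is even}.\tag{3}$$
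In codimension two we find the constant,
$$b_{k-2,k}=k/2\qquad(k=4,6,8,\ldots),\tag{4}$$
and (1) is the first case of this.

For paths, the worst arrangement of the points has a constant of its own, which in the plane is strictly larger than the constant for random points [2]. For films of codimension two the constants coincide. If $k\ge4$ is even and $m=k-2$, then for every non-empty bounded open $E$,
$$\limsup_{n\to\infty}\ n^{-2/k}\sup_{|X|=n}a(X,E)\le\tfrac12k\,v(\bar E)^{1-2/k}.\tag{5}$$

In ordinary space, (2) and (3) say only that the area grows faster than $n^{1/3}$. In fact a separate sheet for each point is best possible up to a constant factor. For $m=2$, $k=3$ and each region $E$, there are positive constants $c,C$ such that, with probability one,
$$cn\le a(\mathbf P^n,E)\le Cn\quad\text{for all large }n.\tag{6}$$

The unit ball of $\mathbb C^2$ illustrates these results. Complex curves are films. Any $n$ points lie on an algebraic curve of degree about $\sqrt{2n}$, and a curve of degree $D$ has area at most $\pi D$ in the ball. Since the ball has volume $\pi^2/2$, this bound is asymptotic to $2\sqrt{nv}$. By (1), no other film does asymptotically better for random points, whether it is algebraic, transcendental, or not a complex curve at all.

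Now keep this ball as $E$, but draw the points uniformly from the smaller ball $rE$. Monotonicity of area ratios gives $a(\mathbf P^n,E)\ge r^{-2}a(\mathbf P^n,rE)$. By (1) and (5), the least area in $E$ is still asymptotic to $2\sqrt{nv(E)}$. So the formula of [2] for a non-uniform density $p$, which here would involve $\int p^{1/2}$, does not carry over.

Earlier work on the Plateau problem proposed in [2] concerns other quantities. Yukich [18] treats least triangulations of a sample and their three-dimensional analogue. Manin [14] finds the order of the least volume filling a random cycle. Closer in spirit is the work of Kalinin, Lupercio, Serrano and Shkolnikov [9], who obtain a Monge–Ampère limit for planar tropical curves through random points.

The idea that holomorphic objects have a definite number of parameters per unit volume is familiar from Gromov's mean dimension [7] and from density theorems for Fock spaces. For several variables, see Lindholm [12] on necessary densities and Luef and Wang [13] on lattices. Edelen, Franco Reyna and Minter [4] prove that entire area-minimizing surfaces in $\mathbb R^4$ with quadratic area growth are algebraic. That theorem does not apply here, since a film through points of unit density has area of order at least $R^4$ in a ball of radius $R$.

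We have not determined $b_{2,k}$ for even $k\ge6$, or the true order of growth for odd $k\ge5$. Nor do we know whether the constant in (1) falls when surfaces that are merely stationary are admitted.

We now fix the notation for the proofs. We write $b=b_{m,k}$, $Q_L=(0,L)^k$ and $Q=Q_1$. The Poisson process of unit intensity in $\mathbb R^k$ is $\Pi$, expectation is $\mathscr E$, and the total mass of a current is $\mathbf M$. Constants $C$ may change from line to line.

Let $\Phi$ be the compact set of constant $m$-forms that are at most $1$ on every unit simple $m$-vector. The mass norm of an $m$-vector is $\|\xi\|=\max_{\varphi\in\Phi}\langle\varphi,\xi\rangle$, and the variation measure $\|S\|$ of a real current is taken in this norm. A form $\varphi\in\Phi$ *calibrates* $T$ if $\langle\varphi,\vec T\rangle=1$ almost everywhere on $T$, where $\vec T$ is the oriented tangent plane. Put $d=\lfloor k/2\rfloor$, identify $\mathbb R^k$ with $\mathbb C^d$ or $\mathbb C^d\times\mathbb R$, and let
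$$\omega=\sum_{i=1}^d dx_{2i-1}\wedge dx_{2i}.$$
Set $\psi=\omega$ if $m=2$, and $\psi=*\omega$ if $m=k-2$. These agree when $k=4$.

In outline the argument runs as follows. Films cannot be joined together as paths can, but they can be cut up, so $a$ is superadditive. This and two constructions (Lemma 1) give the constant $b$ (Lemma 2). A film of very large area has so many sheets that the restriction to integer multiplicities ceases to matter (Lemma 3). Consequently, nothing is lost by using only films calibrated by $\psi$ (Lemma 4). In odd dimensions these films are too rigid to meet the points cheaply (Lemma 5). In even dimensions they are complex varieties.

Suppose then that $\log|f|$ is locally close to $\frac\pi2\sum\sigma_i|z_i|^2$, with $f$ holomorphic. Per unit volume, the zero set of $f$ has area $\sum\sigma_i$, while such functions have about $\prod\sigma_i$ effective parameters. Each random point uses up one parameter (Lemmas 6 and 7). The inequality of the arithmetic and geometric means then gives (4) (Lemma 8). Lemmas 9 and 10 prove (5) and (6).

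## APPENDIX

We use the following standard results.

**(A)** For a film $T$ in $U$, the ratio $r^{-m}\|T\|(B(x,r))$ is non-decreasing while $B(x,r)\subset U$. If $x\in\operatorname{spt}T$, it is at least the volume $\kappa_m$ of the unit $m$-ball [16, §§17, 35].

**(B)** A sequence of films of bounded area has a subsequence converging weakly to a film, with weak convergence of the area measures [16, Theorem 34.5].

**(C)** A calibrated integer rectifiable current without boundary is a film [8]. The forms $\omega$ and $*\omega$ are at most $1$ on unit simple vectors. They calibrate exactly the complex lines of $\mathbb C^d$ and their orthogonal complements, respectively, with the natural orientations (Wirtinger's inequality). When $k=2d$, the films calibrated by $*\omega$ are the positive divisors [10]. In a convex domain each is the divisor of a holomorphic function $f$, and its area measure is $(2\pi)^{-1}\Delta\log|f|$ [3].

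**(D)** A compactly supported integral cycle $Z$ can be written as $Y+\partial R$. Here $Y$ is an integer combination of faces of the cubical grid of mesh $\eta$, $R$ is integral, both lie within $C\eta$ of $\operatorname{spt}Z$, and $\mathbf M(Y)+\eta^{-1}\mathbf M(R)\le C\mathbf M(Z)$ [5, 4.2.9]. If a real polyhedral cycle of positive dimension bounds a compactly supported current $N$ of finite mass, it bounds a real polyhedral chain of mass at most $\mathbf M(N)+\eta$. (Approximate $N$ by [5, 4.1.23], and correct the boundary by [5, 4.2.23] and a cone.)

**(E)** For $m=2$ and $k=3$, the support of a film in $U$ is a smooth, properly embedded, oriented, stable minimal surface [16, §37]. Its second fundamental form at $x$ is at most $C/\operatorname{dist}(x,\partial U)$ in norm [15].

For $\varphi\in\Phi$ and $0\le K<\infty$, define $a_{K,\varphi}(X,U)$ in the same way as $a(X,U)$, with area replaced by
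$$\int_U\{1+K(1-\langle\varphi,\vec T\rangle)\}\,d\|T\|.$$
Define $a_{\infty,\varphi}$ by admitting only films calibrated by $\varphi$, with $\inf\emptyset=\infty$. All these functionals increase with $X$, are homogeneous of degree $m$, and are superadditive over disjoint open subsets of $U$. By (A) and (B), they are jointly lower semicontinuous in $K\in[0,\infty]$, in $\varphi$, and in the positions of finitely many points of $U$. In particular they are measurable. Equally oriented parallel planes show that, for finite $K$,
$$a_{K,\varphi}(X,U)\le(1+2K)\,\kappa_m(\operatorname{diam}U)^m\,|X\cap U|.\tag{7}$$

**LEMMA 1.** *Let $k=2d$, and let $X$ consist of $n$ points of $Q$. If $m=k-2$, then $a(X,Q)\le d(n^{1/d}+1)$. If $m=2$, then $a(X,Q)\le Cn^{1-1/d}$ for almost every $X$.*

For the first assertion put $t=\lfloor n^{1/d}\rfloor+1$. The theta functions
$$\theta_r(z)=\sum_{j\equiv r\ (\mathrm{mod}\ t)}e^{-\pi j^2/t+2\pi ijz}\qquad(0\le r<t)$$
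are linearly independent. They satisfy $\theta_r(z+1)=\theta_r(z)$ and $\theta_r(z+i)=e^{\pi t-2\pi itz}\theta_r(z)$. As $t^d>n$, some non-zero combination $f$ of the products $\theta_{r_1}(z_1)\cdots\theta_{r_d}(z_d)$ vanishes on $X$. The function $\log|f|-\pi t|\operatorname{Im}z|^2$ is periodic, so its Laplacian has total mass zero on a half-open unit cube. By (C), the divisor of $f$ has area $td$ in that cube.

For the second assertion, let $D$ be the least positive integer with $\binom{D-1+d}{d}\ge n$. For almost every $X$, polynomials of degree less than $D$ take arbitrary values on $X$. Given $y\notin X$, choose a complex affine function $\lambda$ vanishing at $y$ and nowhere on $X$. Choose $p$ of degree less than $D$ equal to $1/\lambda$ on $X$. Then $1-\lambda p$ vanishes on $X$ but not at $y$.

Thus the polynomials of degree at most $D$ vanishing on $X$ have no other common zero. Hence $d-1$ general such polynomials cut out a curve containing $X$, of degree at most $D^{d-1}$ by Bézout's theorem. Its area in $Q$ is the integral of $\omega$, which is the sum of the areas of its $d$ coordinate projections, counted with multiplicity. This is at most $dD^{d-1}\le Cn^{1-1/d}$.

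**LEMMA 2.** *As $L\to\infty$, the quantity $b(L)=L^{-k}\mathscr Ea(\Pi,Q_L)$ tends to its supremum $b\in(0,\infty]$. For every non-empty bounded open $E$, with probability one,*
$$\liminf_{n\to\infty} n^{-q}a(\mathbf P^n,E)\ge b\,v(E)^{1-q}.\tag{2·1}$$
*If $k$ is even, then $b<\infty$ and (2) holds in every region.*

The Poissonization and the passage to complements below follow [2], and the summation of variances follows Steele [17].

By (A) and (7), $0<b(L)<\infty$. Superadditivity gives $b(L')\ge(\lfloor L'/L\rfloor L/L')^k\,b(L)$, which proves the first statement.

Fix $L$ and put
$$A_j=(2^jL)^{-k}a(\Pi,Q_{2^jL}).\tag{2·2}$$
For $j\ge i$, $A_j$ is at least the mean of $2^{k(j-i)}$ independent copies of $A_i$, which has finite variance by (7). Chebyshev's inequality therefore gives
$$\sum_j\operatorname{prob}(A_j<b')<\infty\quad\text{for every }b'<b.\tag{2·3}$$

Suppose $k$ is even, and let $\nu_j$ be the number of points per unit volume in $Q_{2^jL}$. Lemma 1 gives $A_j\le C(1+\nu_j)$ almost surely, so $b<\infty$. Let $G_0=A_0$. For $i\ge1$, let $G_i$ be the excess of $A_i$ over the mean of the $2^k$ copies of $A_{i-1}$ belonging to its subcubes. Then $0\le G_i\le A_i$ and $\sum\mathscr EG_i=b$. Also
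$$\mathscr EG_i^2\le3C\,\mathscr EG_i+C^2\,\mathscr E[(1+\nu_i)^2;\ \nu_i>2],$$
which is summable. Now $A_j$ is the sum, over $i\le j$, of means of $2^{k(j-i)}$ independent copies of $G_i$. Hence
$$(\operatorname{var}A_j)^{1/2}\le\sum_{i\le j}2^{-k(j-i)/2}(\mathscr EG_i^2)^{1/2}.$$
The right side is the convolution of a summable sequence with a square-summable one. So $\sum\operatorname{var}A_j<\infty$, and
$$\sum_j\operatorname{prob}(A_j>b')<\infty\quad\text{for every }b'>b.\tag{2·4}$$

Take $E=Q$, and let $N(\lambda)$ be an independent Poisson counting process of unit rate. For $\lambda=(2^jL)^k$, the variable $\lambda^{-q}a(\mathbf P^{N(\lambda)},Q)$ has the law of $A_j$. Apply the Borel–Cantelli lemma to (2·3) and (2·4), with $L=2^{s/r}$ for $s=0,\ldots,r-1$. This controls the variable along the geometric sequence $\lambda=2^{kj/r}$. Since $N(\lambda)/\lambda\to1$ and $a$ increases with the point set, letting $r\to\infty$ proves both assertions for cubes.

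For general $E$, take finitely many disjoint open cubes $E_i\subset E$. The points falling in $E_i$ form an independent uniform sequence, and their number among the first $n$ is asymptotic to $nv(E_i)/v(E)$. So $E_i$ contributes at least $b\,v(E)^{-q}v(E_i)$ to the left side of (2·1). Exhausting $E$ proves (2·1).

Finally let $k$ be even and $E$ a region. By scaling and translation we may suppose $\bar E\subset Q$. Obtain $\mathbf P$ by selecting, from a uniform sequence $\mathbf R$ in $Q$, the terms that lie in $E$. The result for $Q$, and (2·1) for $Q\setminus\bar E$, give
$$a(\mathbf R^n,E)\le a(\mathbf R^n,Q)-a(\mathbf R^n,Q\setminus\bar E)\le n^q\{b\,v(E)+o(1)\}.$$
As $|\mathbf R^n\cap E|\sim nv(E)$, this is the required upper bound.

**LEMMA 3.** *Let $T_j$ be films in $Q$ with $\|T_j\|(Q)\le CM_j$, where $M_j\to\infty$. If $T_j/M_j\to S$ and $\|T_j\|/M_j\to\mu$ weakly in $Q$, then $\mu=\|S\|$.*

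This is a variant of Federer's comparison of real and integral minimizers [6]. Lower semicontinuity gives $\|S\|\le\mu$. It suffices to find, about each point of $Q$, an open ball $B$ with $\mu(B)\le\|S\|(B)$.

By slicing and Fatou's lemma, almost every small radius has the following properties: $\mu(\partial B)=0$, the currents $Z_j=\partial(T_j\llcorner B)$ are integral cycles, and $\mathbf M(Z_j)\le CM_j$ along a subsequence. Then $Z_j/M_j\to\partial(S\llcorner B)$.

Fix $\eta>0$ and write $Z_j=Y_j+\partial R_j$ as in (D). The $Y_j$ lie in a fixed finite-dimensional space. Along a further subsequence, $Y_j/M_j\to Y$ in mass and $R_j/M_j\to R$ weakly. Here $\mathbf M(R)\le C\eta$, with $C$ independent of $\eta$. Since $Y=\partial(S\llcorner B-R)$, (D) supplies a real polyhedral chain $W$ with
$$\partial W=Y,\qquad\mathbf M(W)\le\|S\|(B)+C\eta.$$

Round the finitely many coefficients of $M_jW$ to integers, obtaining $W_j$. The integral cycle $Y_j-\partial W_j$ has mass $o(M_j)$, so it bounds a cone $V_j$ of mass $o(M_j)$. Thus $R_j+W_j+V_j$ has boundary $Z_j$. Its nearest-point projection to $\bar B$ is a competitor for $T_j\llcorner B$. Hence
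$$\|T_j\|(B)\le M_j\{\|S\|(B)+C\eta+o(1)\}.$$
Let $j\to\infty$ and then $\eta\to0$.

**LEMMA 4.** *For every $\ell>0$, $\ \mathscr Ea_{\infty,\psi}(\Pi,Q_\ell)\le b\,\ell^k$.*

We may suppose $b<\infty$. Fix $L$ and a finite $K$. We first show that
$$\gamma:=\inf_{\varphi\in\Phi}L^{-k}\mathscr Ea_{K,\varphi}(\Pi,Q_L)\le b.\tag{4·1}$$
Let $\Phi_0$ be a countable dense subset of $\Phi$. If $J$ is an open dyadic subcube of $Q$ and $j$ is large, then $2^jLJ$ divides into $2^{kj}v(J)$ cubes of side $L$. Superadditivity, (7), Chebyshev's inequality and the Borel–Cantelli lemma show that almost surely
$$\liminf_j\,(2^jL)^{-k}a_{K,\varphi}(\Pi,2^jLJ)\ge\gamma\,v(J)\tag{4·2}$$
for all such $J$ and all $\varphi\in\Phi_0$. By Fatou's lemma, the variables (2·2) satisfy $\liminf A_j\le b$ with positive probability. Fix a realization of $\Pi$ with both properties.

Take nearly optimal films for $a(\Pi,Q_{2^jL})$, and shrink them to films $T_j$ in $Q$. Put $M_j=(2^jL)^{k-m}$. Along a subsequence, $\|T_j\|(Q)\le(b+o(1))M_j$ and the hypotheses of Lemma 3 hold. The limit $S$ has $\|S\|(Q)\le b$, and by that lemma
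$$M_j^{-1}\{1+K(1-\langle\varphi,\vec T_j\rangle)\}\|T_j\|\ \longrightarrow\ (1+K)\|S\|-K\,S\llcorner\varphi$$
weakly. These are positive measures. By (4·2), the limit gives mass at least $\gamma v(J)$ to every closed dyadic cube $\bar J\subset Q$.

Let $\xi(x)$ be the density of the absolutely continuous part of $S$. Differentiation gives, for almost every $x$ and every $\varphi\in\Phi_0$,
$$(1+K)\|\xi(x)\|-K\langle\varphi,\xi(x)\rangle\ge\gamma.$$
Taking the infimum over $\varphi$ gives $\|\xi(x)\|\ge\gamma$, and integrating proves (4·1).

For $K=1,2,\ldots$ choose $\varphi_K$ within $1/K$ of the infimum in (4·1), and let $\varphi$ be a limit point. Lower semicontinuity and Fatou's lemma give
$$\mathscr Ea_{\infty,\varphi}(\Pi,Q_L)\le bL^k.\tag{4·3}$$
The form $\varphi$ may depend on $L$, but it is not random.

In suitable orthonormal coordinates, $\varphi$ is, up to sign, either $\sum\lambda_i\,dx_{2i-1}\wedge dx_{2i}$ with $0\le\lambda_i\le1$, or the Hodge dual of this form. The sign does not affect $a_{\infty,\varphi}$. Wirtinger's inequality, applied after reflections, gives $\sum|\zeta_{2i-1,2i}|\le1$ for every unit simple $2$-vector $\zeta$. So $\sum\lambda_i\zeta_{2i-1,2i}=1$ forces $\sum\zeta_{2i-1,2i}=1$. Since the Hodge star preserves unit simple vectors, in either case every plane calibrated by $\varphi$ is calibrated by the form $\psi$ of the new coordinates.

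As $L\to\infty$, $Q_L$ contains $(1-o(1))(L/\ell)^k$ disjoint cubes of side $\ell$ parallel to the new axes, uniformly in the choice of axes. The lemma follows from (4·3), superadditivity, and the invariance of $\Pi$ under isometries.

**LEMMA 5.** *If $k$ is odd, then $b=\infty$.*

Let $T$ be a film in $Q_\ell$, calibrated by $\psi$ and passing through $\Pi\cap Q_\ell$.

If $m=2$, then $dx_k$ vanishes on the tangent planes of $T$. So $T\llcorner g(x_k)$ has no boundary when $g$ is smooth. By dominated convergence, the same holds when $g$ is the indicator of an open interval. The part of $T$ in any open slab $\{s<x_k<s'\}$ is therefore a film. The points of $\Pi$ in the central cube of side $\ell/2$ almost surely have distinct last coordinates, so they lie in disjoint slabs. By (A), each accounts for area at least $\pi(\ell/4)^2$. Lemma 4 gives $b\ge2^{-k}\pi(\ell/4)^2$ for every $\ell$.

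If $m=k-2$, the tangent planes contain the last coordinate vector $e_k$. For every test form $\alpha$,
$$T(\partial\alpha/\partial x_k)=T(d\,\iota_{e_k}\alpha)+T(\iota_{e_k}d\alpha)=0.$$
So $T$ is independent of $x_k$, and its support is a union of full vertical segments of $Q_\ell$.

Put $\delta=\ell^{-1/(k-1)}$, and place $\lfloor\ell/3\delta\rfloor^k$ disjoint cubes of side $3\delta$ in $Q_\ell$. For each of them, the vertical column through its central cube of side $\delta$ has volume $1$. With probability $1-e^{-1}$ the column contains a point of $\Pi$. In that case $\operatorname{spt}T$ meets the central cube, and (A) gives area at least $\kappa_m\delta^{k-2}$ in the larger cube. Lemma 4 now gives $b\ge c\delta^{-2}$ for large $\ell$, with $c>0$ independent of $\ell$. Let $\ell\to\infty$.

Lemmas 2 and 5 establish (2) and (3).

**LEMMA 6.** *Let $z_1,\ldots,z_N$ be independent points with the uniform law $\nu$ on a bounded open set. Let $V$ be a complex vector space of bounded continuous functions on that set, of dimension $D\ge1$, with the norm of $L^2(\nu)$. Let $\lambda,\rho>0$ and $0<\delta<\frac12$. Call $g\in V$ spread if $\|g\|\le1$ and $\nu(|g|\ge\lambda)\ge1-\delta$. Suppose that*
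$$(1-2\delta)N\log\frac{\lambda^2}{(N+1)\rho^2}>D\log\Big(1+\frac{N^3}{\rho^2}\Big).\tag{6·1}$$
*Then the probability that some spread $g$ has $|g(z_i)|<\rho$ for all $i$ is at most $N^{-2}+e^{-2\delta^2N}$.*

We borrow the determinant argument used in sequential regression; see for example [1]. Consider the Hermitian forms
$$F_i(g)=\|g\|^2+\rho^{-2}\sum_{j\le i}|g(z_j)|^2,$$
taking determinants and traces in an orthonormal basis of $V$. The formula for a perturbation of rank one gives
$$\frac{\det F_i}{\det F_{i-1}}=1+\rho^{-2}\sup_{g\ne0}\frac{|g(z_i)|^2}{F_{i-1}(g)}.\tag{6·2}$$
Let $\mathcal A_i$ be the event that some spread $g$ has $|g(z_j)|<\rho$ for all $j\le i$. This is an open condition on $z_1,\ldots,z_i$. Put $\Lambda=\lambda^2/\{(N+1)\rho^2\}$, which exceeds $1$ by (6·1). Call step $i$ *good* if $\mathcal A_{i-1}$ fails or the ratio (6·2) is at least $\Lambda$.

If $g$ witnesses $\mathcal A_{i-1}$, then $F_{i-1}(g)\le N+1$, and $|g(z_i)|\ge\lambda$ with conditional probability at least $1-\delta$. So, whatever the past, each step is good with probability at least $1-\delta$. By comparison with a binomial variable, at least $(1-2\delta)N$ steps are good, except with probability $e^{-2\delta^2N}$. If $\mathcal A_N$ also occurs, then $\det F_N\ge\Lambda^{(1-2\delta)N}$.

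On the other hand, $\mathscr E\operatorname{tr}(F_N-F_0)=\rho^{-2}ND$. By Markov's inequality, except with probability $N^{-2}$,
$$\det F_N\le(D^{-1}\operatorname{tr}F_N)^D\le(1+N^3\rho^{-2})^D.$$
The two bounds are incompatible with (6·1).

**LEMMA 7.** *Let $B$ be the unit ball of $\mathbb C^d$, and let $0<s<d$. Let $\mathcal H_s$ be the set of non-negative Hermitian quadratic forms $H$ with $\Delta H\le2\pi s$. There is $\epsilon>0$ with the following property. If $z_1,z_2,\ldots$ are independent and uniform in $B$, then almost surely, for all large $N$, every holomorphic $f\not\equiv0$ in $B$ that vanishes at $z_1,\ldots,z_N$ satisfies*
$$\inf_{H\in\mathcal H_s}\big\|t^{-1}\log|f|-H\big\|_{L^1(B)}\ge\epsilon,\qquad t=\{N/v(B)\}^{1/d}.$$

Since $\mathcal H_s$ is compact, it suffices to find such an $\epsilon$ for each single $H$. In suitable unitary coordinates $\zeta_1,\ldots,\zeta_d$ we have $H=\frac\pi2\sum\sigma_i|\zeta_i|^2$, with $\sigma_i\ge0$ and $\sum\sigma_i\le s$. Choose $\sigma_i'>\sigma_i$ with $\sum\sigma_i'=d$, so that $\prod\sigma_i'\le1$. Let
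$$\Omega=\Big\{\pi\sum\sigma_i'|\zeta_i|^2<\tau_0\Big\},$$
with $\tau_0$ so small that $2\bar\Omega\subset B$. Then $v(\Omega)\ge\tau_0^d/d!$ and $h:=\sup_\Omega H<\tau_0/2$. Choose $\tau\in(2h,\tau_0)$. Then choose $w$ and $r\in(1,2)$ so that
$$\tau^d/d!<w<v(\Omega),\qquad\eta:=\tau\log r-(r^2-1)h>0.$$
Finally choose $0<\delta<\min(\frac12,\frac14\eta)$ so small that
$$(1-2\delta)(\eta-4\delta)\,w>\eta\,\tau^d/d!.\tag{7·1}$$

Suppose $u=t^{-1}\log|f|$ is within $\epsilon$ of $H$ in $L^1(B)$. If $\epsilon$ is small enough, the sub-mean-value inequality gives $u\le H+\delta$ on $2\Omega$. Markov's inequality then also gives $u\ge H-\delta$ on all but a fraction $\delta$ of $\Omega$.

Expand $f=\sum f_j$ in homogeneous polynomials. For $z\in\Omega$, Cauchy's estimate on the complex line through $z$ gives
$$|f_j(z)|\le r^{-j}e^{t(r^2H(z)+\delta)}.$$
Hence $p=\sum_{j\le\tau t}f_j$ satisfies $|f-p|\,e^{-tH}\le Ce^{-(\eta-\delta)t}$ on $\Omega$, with $C=r/(r-1)$.

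Put $g=p\,e^{-tH-2\delta t}$. For large $t$, uniformly in $f$:

- $|g|\le1$ on $\Omega$;
- $|g|\ge e^{-4\delta t}$ on all but a fraction $\delta$ of $\Omega$;
- $|g|<e^{-\eta t}$ at every zero of $f$ in $\Omega$.

Moreover $g$ lies in the non-random space $V$ of polynomials of degree at most $\tau t$ multiplied by $e^{-tH}$. This space has dimension $D\sim(\tau t)^d/d!$.

Apply Lemma 6 to the first $\lfloor wt^d\rfloor$ terms of the sequence that fall in $\Omega$, with $\lambda=e^{-4\delta t}$ and $\rho=e^{-\eta t}$. Almost surely these terms are among $z_1,\ldots,z_N$ for all large $N$. After division by $2t^{d+1}$, the two sides of (6·1) tend to those of (7·1). The exceptional probabilities are therefore $O(N^{-2})$, and the Borel–Cantelli lemma completes the proof.

**LEMMA 8.** *If $k=2d$ and $m=k-2$, then $b=d$.*

Lemma 1 gives $b\le d$. For the converse we show that, for uniform points in $Q$, almost surely
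$$\liminf_{n\to\infty}n^{-1/d}a_{\infty,\psi}(\mathbf P^n,Q)\ge d.\tag{8·1}$$
Poissonization and Fatou's lemma then give $\liminf_{\ell\to\infty}\ell^{-k}\mathscr Ea_{\infty,\psi}(\Pi,Q_\ell)\ge d$, and Lemma 4 gives $b\ge d$.

Fix $0<s<d$. Almost surely, every ball in $Q$ with rational centre and radius has two properties. Its share of the first $n$ points tends to its volume. Also, the points falling in it, rescaled to $B$, satisfy the conclusion of Lemma 7. Fix such a realization, and suppose that $a_{\infty,\psi}(\mathbf P^n,Q)<sn^{1/d}$ for infinitely many $n$.

By (C), for these $n$ there are holomorphic functions $f_n\not\equiv0$ in $Q$ vanishing on $\mathbf P^n$, such that $\Delta(n^{-1/d}\log|f_n|)$ has mass at most $2\pi s$. The complex Hessians of $n^{-1/d}\log|f_n|$ are non-negative matrix-valued measures of bounded trace. Along a subsequence they converge weakly to a measure $\Theta$.

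Since $v(Q)=1$, we can choose a Lebesgue point $y$ of $\Theta$ at which the singular part has density zero and the absolutely continuous density is the Hessian of some $H\in\mathcal H_s$. Choose rational balls $B(y_j,r_j)$ containing $y$, with $r_j\to0$ and $B(y_j,3r_j)\subset Q$. The corresponding magnifications of $\Theta$ converge in $3B$ to the Hessian of $H$.

For $n_j$ in our subsequence, let $N_j$ be the number of points of $\mathbf P^{n_j}$ in the $j$th ball, and put
$$t_j=\{N_j/v(B)\}^{1/d},\qquad u_j(z)=t_j^{-1}\log|f_{n_j}(y_j+r_jz)|.$$
By taking $n_j$ large enough for each $j$, we arrange three things. The conclusion of Lemma 7 applies to the $j$th ball with $N=N_j$. The ratio $t_j/(n_j^{1/d}r_j^2)$ tends to $1$. Finally, $\partial\bar\partial u_j\to\partial\bar\partial H$ weakly as measures in $3B$.

We claim that there are pluriharmonic functions $p_j$ in $2B$ with
$$u_j-p_j\to H\quad\text{in }L^1(B).\tag{8·2}$$
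Let $\chi$ be a smooth cut-off supported in $3B$ and equal to $1$ on $2B$. Let $g_j$ be the Newtonian potential of $\chi\Delta(u_j-H)$. These measures have bounded variation and tend weakly to zero, so $g_j\to0$ in $L^1_{\rm loc}$.

The function $h_j=u_j-H-g_j$ is harmonic in $2B$. The coefficients of $\partial\bar\partial h_j$ are harmonic and tend to zero as distributions, and hence in $C^\infty(2B)$. Now $i\partial\bar\partial$ maps the real smooth functions on a ball onto the closed real smooth $(1,1)$-forms [3]. The open mapping theorem therefore gives real $h_j'\to0$ in $C^\infty(2B)$ with $\partial\bar\partial h_j'=\partial\bar\partial h_j$. Then $p_j=h_j-h_j'$ satisfies (8·2).

Write $t_jp_j=\operatorname{Re}F_j$ with $F_j$ holomorphic. For large $j$, the function $f_{n_j}(y_j+r_jz)e^{-F_j(z)}$ contradicts Lemma 7. Letting $s$ increase to $d$ proves (8·1), and with it (4) and (1).

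**LEMMA 9.** *If $k=2d$ and $m=k-2$, then (5) holds.*

We may suppose $\bar E\subset Q$. Put $w=v(\bar E)$ and $E'=Q\setminus\bar E$. By Lemmas 2 and 8 we can fix a sequence $\mathbf R$ in $E'$ with
$$a(\mathbf R^j,E')\ge(d-o(1))\,j^{1/d}(1-w)^{1-1/d}.$$
Given a set $X$ of at most $n$ points of $E$, adjoin the first $j=\lceil n(1-w)/w\rceil$ terms of $\mathbf R$. Lemma 1 and superadditivity give, uniformly in $X$,
$$a(X,E)\le a(X\cup\mathbf R^j,Q)-a(\mathbf R^j,E')\le d\,(n/w)^{1/d}\{1-(1-w)+o(1)\}.$$
This is (5).

**LEMMA 10.** *If $k=3$ and $m=2$, then (6) holds.*

The upper bound follows from (7). For the lower bound we may suppose $0\in E$. All constants below depend only on $E$. Let $\Sigma$ be the support of a film $T$ of finite area.

By (E), there is $\rho>0$ such that each point of $\Sigma\cap B(0,\rho)$ is the centre of a piece of $\Sigma$ which is a graph, of slope at most $1/100$, over the disc of radius $4\rho$ in its tangent plane. Put $r=\rho/100$. If two points of $\Sigma\cap B(0,r)$ had tangent planes at an angle greater than $1/4$, their pieces would cross transversally. This is impossible, as $\Sigma$ is embedded. So all these tangent planes lie within angle $1/3$ of one plane through $0$, chosen from a fixed finite list.

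It follows that $\Sigma\cap B(0,r)$ is covered by graphs contained in $\Sigma$, of slope at most $1$, over the disc of radius $2\rho$ about $0$ in that plane. Two such graphs are equal or disjoint. Order them as $u_1<\cdots<u_M$ and put $s_i=u_i(0)\in[-2r,2r]$. Then
$$\|T\|(E)\ge4\pi\rho^2M.\tag{10·1}$$

Interior estimates for the minimal surface equation bound all derivatives of the $u_i$ on smaller discs. So each positive function $u_{i+1}-u_i$ solves a uniformly elliptic linear equation with uniformly smooth coefficients. By the Harnack and Schauder estimates, on the disc of radius $\rho$,
$$\|u_i\|_{C^6}\le C,\qquad\|u_{i+1}-u_i\|_{C^6}\le C(s_{i+1}-s_i).\tag{10·2}$$

Let $\chi$ be a fixed smooth cut-off supported in this disc and equal to $1$ on the disc of radius $r$. Set $U(x,s_i)=\chi(x)u_i(x)$. Extend $U$ to $s\in[-2r,2r]$, linearly between the $s_i$ and constantly beyond them. Expand it in a Fourier series on a fixed square containing the disc:
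$$U(x,s)=\sum_{\xi\in\mathbb Z^2}c_\xi(s)e_\xi(x),\qquad|e_\xi|=1.$$
By (10·2), both $\sup|c_\xi|$ and the Lipschitz constant of $c_\xi$ are at most $C(1+|\xi|)^{-6}$.

Functions on a fixed interval with supremum and Lipschitz constant at most $A$ have a uniform $\theta$-net with at most $e^{CA/\theta}$ members [11]. The zero function alone suffices when $\theta\ge A$. For $0<\epsilon\le1$, apply this to each $c_\xi$ with $\theta=\epsilon(1+|\xi|)^{-3}$. As $\sum(1+|\xi|)^{-3}<\infty$, the function $U$ lies within $C\epsilon$ of one of at most $e^{C/\epsilon}$ functions, chosen independently of $T$.

Also $U$ is $C$-Lipschitz in $s$. So we may round the $s_i$ to $\epsilon\mathbb Z\cap[-2r,2r]$, with a further error $C\epsilon$. There are at most $e^{C/\epsilon}$ possible sets of rounded values. Consequently, for given $M_0$ and $\epsilon$, there is a non-random family of at most $e^{C_1/\epsilon}$ sets, each of volume at most $C_1M_0\epsilon$, one of which contains $\Sigma\cap B(0,r)$ whenever $M\le M_0$.

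Put $w=v(B(0,r))/\{2v(E)\}$, and for large $n$ take $\epsilon=2C_1/(wn)$. Take $M_0=c_1n$, with $c_1>0$ so small that each set of the family has at most half the volume of $B(0,r)$. The part of the ball outside a given set then receives none of the $n$ points with probability at most $e^{-wn}$. So the probability that some film with $M\le c_1n$ passes through $\mathbf P^n$ is at most
$$e^{wn/2}e^{-wn}=e^{-wn/2}.$$
The Borel–Cantelli lemma and (10·1) give (6).

## REFERENCES

[1] ABBASI-YADKORI, Y., PÁL, D. and SZEPESVÁRI, C. Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* 24 (2011).

[2] BEARDWOOD, J., HALTON, J. H. and HAMMERSLEY, J. M. The shortest path through many points. *Proc. Camb. Phil. Soc.* 55 (1959), 299–327.

[3] DEMAILLY, J.-P. *Complex analytic and differential geometry* (Grenoble, 2012).

[4] EDELEN, N., FRANCO REYNA, L. A. and MINTER, P. Entire area-minimizing surfaces in $\mathbb R^4$ are algebraic. arXiv:2602.02997.

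[5] FEDERER, H. *Geometric measure theory* (Berlin, 1969).

[6] FEDERER, H. Real flat chains, cochains and variational problems. *Indiana Univ. Math. J.* 24 (1974), 351–407.

[7] GROMOV, M. Topological invariants of dynamical systems and spaces of holomorphic maps, I. *Math. Phys. Anal. Geom.* 2 (1999), 323–415.

[8] HARVEY, R. and LAWSON, H. B. Calibrated geometries. *Acta Math.* 148 (1982), 47–157.

[9] KALININ, N., LUPERCIO, E., SERRANO, H. and SHKOLNIKOV, M. Many-point tropical relaxation and the Monge–Ampère equation. arXiv:2607.25878.

[10] KING, J. R. The currents defined by analytic varieties. *Acta Math.* 127 (1971), 185–220.

[11] KOLMOGOROV, A. N. and TIKHOMIROV, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, no. 2 (1959), 3–86.

[12] LINDHOLM, N. Sampling in weighted $L^p$ spaces of entire functions in $\mathbb C^n$ and estimates of the Bergman kernel. *J. Funct. Anal.* 182 (2001), 390–426.

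[13] LUEF, F. and WANG, X. Gaussian Gabor frames, Seshadri constants and generalized Buser–Sarnak invariants. arXiv:2107.04988.

[14] MANIN, F. Filling random cycles. arXiv:2008.10761.

[15] SCHOEN, R. Estimates for stable minimal surfaces in three-dimensional manifolds. *Ann. of Math. Studies* 103 (Princeton, 1983), 111–26.

[16] SIMON, L. *Lectures on geometric measure theory* (Canberra, 1983).

[17] STEELE, J. M. Subadditive Euclidean functionals and nonlinear growth in geometric probability. *Ann. Probab.* 9 (1981), 365–76.

[18] YUKICH, J. E. Asymptotics for the length of a minimal triangulation on a random sample. *Ann. Appl. Probab.* 9 (1999), 27–45.
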